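# A short proof of Strikwerda's variance theorem for asynchronous iteration with shared memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Strikwerda's shared memory model of asynchronous iteration, the updated component and the delay are drawn independently at each step from fixed distributions. His main theorem says that the mean square errors are summable if the iteration matrix is a contraction in a diagonally weighted Euclidean norm and the expected delay and initial variance are finite. We prove this theorem by conditioning on the age of each stored value and summing the resulting inequality. No densities, transforms or step-to-step recurrence for the moments are needed. We also show that the same hypotheses suffice for distributed memory, and that the weaker conditions originally proposed for that iteration do not.

*AMS classification:* 65F10

*Keywords:* Asynchronous iteration; Random delays; Mean square convergence

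## 1. Introduction

Chazan and Miranker [3] showed that asynchronous iteration with a matrix $B$ converges for every admissible schedule exactly when $\rho(|B|)<1$. The theory that grew from their result is surveyed by Frommer and Szyld [6].

Strikwerda [12] made the schedule random and found that less is required of $B$. His main result [12, Theorem 4.2] concerns shared memory, with finite expected delay and finite initial variance. It says that the mean square errors are summable whenever $B^{\mathrm T}DB<D$ for some positive diagonal matrix $D$. His proof, the only one known to us, passes through a recursion for probability densities and a Laplace transform.

Later work on random schedules uses other hypotheses. Avron, Druinsky and Gupta [1] and Carson and Ma [2] treat symmetric positive definite systems with bounded delays. Hannah and Yin [7] and Peng, Xu, Yan and Yin [9] allow unbounded random delays, with a step size restricted by the delay distribution. Feyzmahdavian and Johansson [5] shorten many proofs in asynchronous optimization by means of general lemmas on sequences. Teke and Vaidyanathan [13] characterize mean square stability for random updates without delays; see also [8].

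Here we give a short proof of Strikwerda's theorem under its original hypotheses. Apart from a start-up effect, every value in memory is a component of $Bx^j$ for some earlier iterate $x^j$, which we think of as its source. For a given component, each iterate serves as the source for just one step on average. The accumulated error therefore satisfies the same kind of inequality as it does for the Jacobi method.

The tools are standard. Conditioning on the most recent occurrence of an event comes from renewal theory [4]. Redder, Ramaswamy and Karl [10,11] use the age of information, and the Borel–Cantelli lemma, to study distributed iterations. As in [9,12], the expected delay enters as a sum of tail probabilities.

Section 2 describes the model and Section 3 contains the proof. We then consider distributed memory, compare the new proof with the original, and draw conclusions.

## 2. The probabilistic model

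Let $B$ be a real $N$ by $N$ matrix, and let $x^\nu$ denote the error after $\nu$ steps in solving $(I-B)x=f$. The initial error $x^0$ may be random, and we put $x^\nu=x^0$ for $\nu<0$.

Step $\nu$ uses a *draw* $(i_\nu,q_\nu)$, consisting of a component and a delay, with

$$\operatorname{Prob}(i_\nu=\ell,\ q_\nu=q)=p_\ell s_q,\qquad 1\le \ell\le N,\quad q\ge0 .$$

Here $(p_\ell)$ and $(s_q)$ are probability distributions and every $p_\ell$ is positive. The draws are independent of one another and of $x^0$. For $\nu\ge0$ the shared memory iteration is

$$x_\ell^{\nu+1}=\begin{cases}(Bx^{\nu-q_\nu})_\ell &\text{if } i_\nu=\ell,\\ x_\ell^\nu&\text{otherwise.}\end{cases}\tag{2.1}$$

Thus $x^\nu$ is a function of $x^0$ and the draws with index less than $\nu$. It is convenient to make independent draws for negative $\nu$ as well; the iteration ignores them.

The expected delay, written $s'(1)$ in [12], is $\mu=\sum_q q s_q$. An expression such as $E(x_\ell^\nu)^2$ always means the expectation of the square.

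**Definition 2.1** [12]. The *weighting assumption* holds if $D-B^{\mathrm T}DB$ is positive definite for some $D=\operatorname{diag}(d_1,\dots,d_N)$ with all $d_\ell>0$.

Write $\|x\|_D^2=\sum_\ell d_\ell x_\ell^2$, and let $|x|$ be the Euclidean norm. Since the unit sphere is compact, the weighting assumption provides a number $\theta$ with $0\le\theta<1$ such that

$$\|Bx\|_D^2\le\theta\,\|x\|_D^2\qquad\text{for all }x.\tag{2.2}$$

## 3. Convergence of the variance

The quantity to be bounded is

$$\sum_{\nu=0}^\infty E|x^\nu|^2 .\tag{3.1}$$

If it is finite, then the mean and the variance of $x^\nu$ tend to zero. Also $\sum_\nu|x^\nu|^2$ then has finite expectation, so $x^\nu\to0$ almost surely.

**Theorem 3.1** (Strikwerda [12, Theorem 4.2]). *For the shared memory iteration* (2.1), *suppose that*

1. *$B$ satisfies the weighting assumption;*
2. *the expected delay $\mu$ is finite;*
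3. *$x^0$ has finite variance, that is, $E|x^0|^2<\infty$.*

*Then the sum* (3.1) *is finite.*

**Proof.** Fix $\ell$ and $\nu\ge0$. Let $m$ be the largest integer less than $\nu$ with $i_m=\ell$, which exists almost surely. Call $\tau=\nu-m+q_m$ the *age* of $x^\nu_\ell$. We have

$$\operatorname{Prob}(\nu-m=g,\ q_m=q)=(1-p_\ell)^{g-1}p_\ell s_q,\qquad g\ge1,\quad q\ge0 .$$

So the distribution $\pi_\ell(k)=\operatorname{Prob}(\tau=k)$, $k\ge1$, does not depend on $\nu$, and its mean is $1/p_\ell+\mu$.

If $\tau=k\le\nu$, then $m\ge m-q_m=\nu-k\ge0$, and hence $x_\ell^\nu=(Bx^{\nu-k})_\ell$. The event $\tau=k$ is decided by the draws with indices $\nu-k,\dots,\nu-1$, so it is independent of $x^{\nu-k}$.

If $\tau>\nu$, then $x_\ell^\nu$ is $x^0_\ell$ when $m<0$ and $(Bx^0)_\ell$ when $m\ge0$. The event $\tau>\nu$ is independent of $x^0$. With $c_\ell=E(x_\ell^0)^2+E(Bx^0)_\ell^2$, the two cases give

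$$E(x_\ell^\nu)^2\le\sum_{k=1}^{\nu}\pi_\ell(k)\,E(Bx^{\nu-k})_\ell^2+c_\ell\sum_{k>\nu}\pi_\ell(k).\tag{3.2}$$

Add these inequalities for $\nu=0,\dots,n$. Each term $E(Bx^j)_\ell^2$ receives a total coefficient of at most 1, and the tails of $\pi_\ell$ add up to at most its mean. Therefore

$$\sum_{\nu=0}^{n}E(x_\ell^\nu)^2\le\sum_{j=0}^{n-1}E(Bx^j)_\ell^2+c_\ell\,(1/p_\ell+\mu).$$

Multiply by $d_\ell$, sum over $\ell$, and apply (2.2). For $S_n=\sum_{\nu=0}^{n-1}E\|x^\nu\|_D^2$ this yields

$$S_{n+1}\le\theta S_n+C,\qquad C=\sum_\ell d_\ell c_\ell\,(1/p_\ell+\mu)<\infty .\tag{3.3}$$

Since $S_0=0$, induction gives $S_n\le C/(1-\theta)$ for all $n$. As every $d_\ell$ is positive, the sum (3.1) is finite. □

The proof uses nothing about $B$ except (2.2), so it applies to any measurable map satisfying that inequality. It also applies if each component has its own delay distribution with finite mean, since $\pi_\ell$ already depends on $\ell$.

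Condition 2 cannot be dropped unless $B=0$. The next result strengthens [12, Theorem 4.3].

**Theorem 3.2.** *For the iteration* (2.1), *suppose that $\mu=\infty$ and that $x^0$ is a fixed vector with $Bx^0\ne0$. Then with probability 1 the error does not tend to zero. In particular, the sum* (3.1) *is infinite.*

**Proof.** Choose $\ell$ with $(Bx^0)_\ell\neq0$. The events $\{i_\nu=\ell,\ q_\nu>\nu\}$, $\nu\ge0$, are independent, and their probabilities add up to $p_\ell\mu=\infty$. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. Each one gives $x_\ell^{\nu+1}=(Bx^0)_\ell$. □

## 4. The distributed memory model

In the model of [12, Section 5], step $\nu$ draws delays $q_{\nu,1},\dots,q_{\nu,N}$ from the distribution $(s_q)$, independently of each other and of $i_\nu$. The vector $x^{\nu-q_\nu}$ in (2.1) is replaced by the vector $y^\nu$ with components $y_k^\nu=x_k^{\nu-q_{\nu,k}}$. Our argument carries over if the two parts of the age are handled separately.

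**Theorem 4.1.** *Under conditions 1–3 of Theorem* 3.1, *the sum* (3.1) *is also finite for the distributed memory iteration.*

**Proof.** For $0\le m<\nu$, the event that component $\ell$ was last updated at step $m$ depends only on $i_m,\dots,i_{\nu-1}$. It is therefore independent of $y^m$, and

$$E(x_\ell^\nu)^2=\sum_{m=0}^{\nu-1}p_\ell(1-p_\ell)^{\nu-1-m}E(By^m)_\ell^2+(1-p_\ell)^\nu E(x^0_\ell)^2 .$$

Conditioning each component of $y^m$ on its own delay gives

$$E\|y^m\|_D^2=\sum_{q=0}^m s_qE\|x^{m-q}\|_D^2+E\|x^0\|_D^2\sum_{q>m}s_q .$$

Summing these relations as in the proof of Theorem 3.1, we obtain

$$S_{n+1}\le\theta\sum_{m=0}^{n-1}E\|y^m\|_D^2+\sum_\ell \frac{d_\ell}{p_\ell}E(x_\ell^0)^2,\qquad \sum_{m=0}^{n-1}E\|y^m\|_D^2\le S_n+\mu E\|x^0\|_D^2 .$$

Thus $S_{n+1}\le\theta S_n+C'$ for a finite constant $C'$, and the $S_n$ are bounded. □

Theorem 5.1 of [12] asserts this conclusion with the weighting assumption replaced by two weaker conditions. The first is $\rho(B^{(2)})<1$, where $B^{(2)}$ is the matrix of squared entries of $B$. The second controls the mean of the error. When there are no delays, it holds if $(I-zA)^{-1}$ is bounded for $|z|\le1$, where $A=I-P+PB$ and $P=\operatorname{diag}(p_\ell)$. These conditions are not sufficient for the iteration.

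**Example 4.1.** Take $s_0=1$, $p_1=7/12$, $p_2=5/12$, and

$$B=\frac23\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad\text{so that}\qquad A=\frac1{36}\begin{pmatrix}29&14\\-10&11\end{pmatrix}.$$

Then $\rho(B^{(2)})=8/9$, and the eigenvalues $(20\pm \mathrm i\sqrt{59})/36$ of $A$ lie inside the unit circle. So both conditions hold.

Suppose that a random vector $x$ has $Ex_1^2=Ex_2^2=8$ and $Ex_1x_2=1$, and put $u=\frac23(x_1+x_2)$. Then $Eu^2=8$ and $Eux_1=Eux_2=6$. One step replaces $x$ by $(u,x_2)$ with probability $7/12$ and by $(x_1,-u)$ with probability $5/12$. Both mean squares remain 8, and the mixed moment is again $6(7/12-5/12)=1$. If $x^0$ is a centered Gaussian vector with these moments, then $x^\nu$ has mean zero and variance 16 for every $\nu$.

The discrepancy arises because the densities in [12, Section 5] treat the components that are read as independent. This replaces $Ex_1x_2$ by $Ex_1\,Ex_2$. The example concerns the iteration itself and says nothing against the estimate for those densities.

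## 5. Comparison of the proofs

The original proof of Theorem 3.1 has five stages:

1. a lemma on integration over hyperplanes;
2. a recursion for the density of $x^\nu$;
3. a recurrence for second moments, using a second weight matrix $W=DP^{-1}$;
4. an equation among the generating functions of three quadratic forms;
5. the absorption of one generating function by another, followed by a limit $t\to1^-$.

The last stage also requires the series to be finite for $t<1$, which is not verified in [12].

That method could be trimmed by conditioning on a single step and using partial sums as in [9]. It would still rest on the recurrence of stage 3, where $W$ must be chosen to balance the components that change against those that do not. In Section 3 the wait since the last update and the delay form a single random lag, and a random lag does not increase a sum of mean squares, apart from the start-up term. The five stages are replaced by (3.2) and its summation. Finiteness comes from the induction in (3.3).

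Nothing is lost quantitatively. If the cases $m<0$ and $m\ge0$ are kept apart in the last term of (3.2), their probabilities sum over $\nu$ to $1/p_\ell$ and $\mu$, respectively. The constant in (3.3) becomes $E(x^0,Wx^0)+\mu E\|Bx^0\|_D^2$, which gives the bound (4.8) of [12].

Finally, the density recursion (2.3) of [12] makes the new component independent of the others, so in general it does not give the joint distribution of the iterates (2.1). Our proof covers the densities $\beta^\nu$ defined by that recursion as well. The $\ell$th marginal of $\beta^{\nu+1}$ is a mixture of the $\ell$th marginal of $\beta^\nu$, with weight $1-p_\ell$, and the distributions of $(Bx)_\ell$ under $\beta^{\nu-q}$, with weights $p_\ell s_q$. Repeated substitution gives (3.2), and the rest of the proof is unchanged.

## 6. Conclusions

Strikwerda's shared memory theorem follows from two facts about the age of a stored value. Its distribution is the same at every step, and the event that it equals $k$ is independent of the iterate $k$ steps earlier.

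This view also explains the hypotheses. The weights are diagonal because each component is traced to its source separately. The probabilities $p_\ell$ and $s_q$ enter the bound only through the mean age $1/p_\ell+\mu$, which measures how long the initial data persist in memory.
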